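# Asymptotically Optimal Local Obfuscation of Anonymized I.I.D. and Markov Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymized traces can be matched to known user profiles, and users can resist this by adding noise. We study $n$ independent users whose length-$m$ traces are i.i.d. or stationary Markov on a fixed alphabet of size $r$. Their $d$-dimensional profiles have a continuous density, bounded above and below on a convex set. Each user obfuscates locally, may use their own profile, and may change each sample with probability at most $a$.

When $a\to0$, $na^d\to\infty$ and $ma^2\to\infty$, we show that the least achievable information leakage about a user's worst-protected sample is asymptotic to

$$
(r-1)\,\frac{(d+1)d^d}{(d+2)^{d+1}}\cdot\frac{\mathcal V}{na^d},
$$

where $\mathcal V$ is a volume of the profile set in Ornstein's $\bar d$ metric. This holds for i.i.d. data, and for Markov chains whose allowed transition probabilities are bounded away from zero. For binary i.i.d. data with profiles ranging over $(0,1)$, it equals $1/(9na)$ nats. Without the restrictions on $a$, $m$ and the transition probabilities, we show that perfect privacy is achievable if and only if $n(a+m^{-1/2})^d\to\infty$.

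## I. Introduction

Location services, health monitors and smart meters collect long records of individual behavior. An adversary who has learned a user's habits can often recognize that user's record from its statistics alone. Two defenses are common. Anonymization replaces names by pseudonyms that change every $m$ samples, and obfuscation alters some of the samples. Both reduce the usefulness of the data, so it matters how much privacy a given amount of noise can buy.

Takbiri, Houmansadr, Goeckel and Pishro-Nik [1] studied the two defenses together. In their scheme each user passes the data through an $r$-ary symmetric channel whose error probability is drawn from $[0,a_n]$. For i.i.d. data, their main theorems state that $a_n=c'n^{-1/(r-1)+\beta}$, with $\beta>0$, gives perfect privacy for every $m$. They prove a converse for that channel when $m$ is polynomially larger than $n^{2/(r-1)}$ and $a_n$ is polynomially smaller than $n^{-1/(r-1)}$. For Markov chains they obtain only a converse, show by example that the channel fails, and ask what should replace it. Their results give no rate for the leakage and do not compare mechanisms.

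Several other works are close to this one. Montazeri, Houmansadr and Pishro-Nik [2] proved that anonymization alone gives perfect privacy when $m=cn^{2/d-\alpha}$, with $\alpha>0$. The framework was later extended to dependent users [3] and to profiles learned from finite data [4]. Su, Cheng and Wang [5] found the leakage $(r-1)/(2n)$ for shuffling $n$ identically distributed symbols; Lemma 2 below is a weighted upper bound of the same kind. The scale $n^{-1/d}$ also governs geometric planted matching [6], [7], where the noise law is given rather than designed.

We use two existing ideas in the construction. Hiding a distribution by coupling it to another is due to Kawamoto and Murakami [8]; see also [9] for mechanisms that depend on the profile. The variational problem behind our noise density is the first-moment analogue of Epanechnikov's [10]. To our knowledge, the optimal leakage in the model of [1] has not been determined before, even for binary data.

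Section II gives the framework. Section III proves achievability, and Section IV proves the converses. Section V discusses what remains open.

### A. Summary of the Results

All results assume the model of Section II. Let $\mathcal L^*$ be the least leakage over all local mechanisms with noise level $a$, and put

$$
\Gamma_d=\frac{(d+1)d^d}{(d+2)^{d+1}},\qquad \Lambda=n\,(a+m^{-1/2})^d .
$$

1. **The optimal trade-off (Theorems 1 and 3).** Suppose the data are i.i.d., or Markov with allowed transition probabilities bounded away from zero. If $a\to0$, $na^d\to\infty$ and $ma^2\to\infty$, then
$$
\mathcal L^*\sim(r-1)\,\Gamma_d\,\frac{\mathcal V}{na^d}. \tag{1}
$$
The upper bound holds for every $m$. The constant depends on the support of the profile density, but not on its shape.

2. **The perfect privacy region (Theorems 2 and 4).** In both models, $\mathcal L^*\to0$ if and only if $\Lambda\to\infty$, and a causal mechanism suffices. If $\Lambda\to0$, every local mechanism gives no privacy. This removes the polynomial gaps in [1], extends the converse to all local mechanisms, and supplies achievability for Markov chains.

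3. **A correction (Proposition 1).** For i.i.d. data with $r\ge3$ and $a_n\to0$, the symmetric channel gives no privacy once $m\gg n^{2/(r-2)}$. Thus Theorem 2 of [1] does not hold as stated. Our Theorem 2 attains the threshold claimed there with a different channel, which also needs no knowledge of the profile.

## II. Framework

*Data Samples Model:* Samples take values in $\mathcal A=\{0,\dots,r-1\}$, with $r\ge2$ fixed. There are two models.

- In the **i.i.d. model**, a profile is a positive probability vector, and $d=r-1$.
- In the **Markov model**, we fix a strongly connected aperiodic directed graph on $\mathcal A$ with edge set $E$. A profile is a transition matrix that is positive exactly on $E$, the chain is stationary, and $d=|E|-r\ge1$.

Dropping redundant coordinates identifies the set of profiles with a bounded open convex set $\mathcal R\subset\mathbb R^d$. An i.i.d. profile is a transition matrix with equal rows, so we treat both models at once. For $p\in\mathcal R$, let $\mu_p^\ell$ be the law of $\ell$ consecutive samples, and let $\pi_p=\mu_p^1$. These laws are smooth in $p$.

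The profiles $\mathbf P=(P_1,\dots,P_n)$ are i.i.d. with a density $f$ on an open convex set $\Theta\subseteq\mathcal R$. On $\Theta$, the density is continuous and $0<\delta_1\le f\le\delta_2$. Given $\mathbf P$, the traces $X_u=(X_u(1),\dots,X_u(m))$ are independent with laws $\mu_{P_u}^m$.

*Obfuscation Model:* A *local mechanism* is a Markov kernel from $(P_u,X_u)$ to a trace $Z_u\in\mathcal A^m$. Every user applies it independently. It may depend on $n$, $m$ and $f$. It has *noise level* $a\in[0,1]$ if

$$
\mathbb P\big(Z_u(k)\ne X_u(k)\mid P_u=p\big)\le a\qquad\text{for all }p\in\Theta,\ k\le m .
$$

The channel of [1] is a special case. A mechanism is *causal* if it produces $Z_u(k)$ without seeing later samples.

*Anonymization Model:* An independent uniform permutation $\Pi$ assigns the pseudonyms. The released data are $\mathbf Y=(Y_1,\dots,Y_n)$, with $Y_{\Pi(u)}=Z_u$.

*Adversary Model:* The adversary knows $\mathbf P$ and the mechanism, and observes $\mathbf Y$.

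**Definition 1.** The *leakage* of a mechanism is $\mathcal L=\max_{k\le m}I(X_1(k);\mathbf Y\mid\mathbf P)$, in nats. Its infimum over local mechanisms with noise level $a$ is $\mathcal L^*$. User 1 has *perfect privacy* if $\mathcal L\to0$.

**Definition 2.** User 1 has *no privacy* if the adversary can estimate $X_1(k)$ with error probability tending to zero, uniformly in $k$.

In [1] the conditioning on $\mathbf P$ is implicit and $k$ is fixed. Theorems 2 and 4 hold uniformly in $k$, so fixing $k$ gives the same threshold.

*Notation:* Limits are taken as $n\to\infty$, with $a=a_n$ and $m=m(n)$. We write $|h|$ for the Euclidean norm and $|S|$ for the volume of $S\subset\mathbb R^d$. The letter $K$ denotes a compact convex subset of $\mathcal R$, and $\pi_*=\min_{p\in K,x}\pi_p(x)>0$. The constants $C$ and $c$ never depend on $n,m,a,k$ or the mechanism.

### A. The Cost of Changing a Profile

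Let $\mathrm{Lip}_\ell$ be the set of functions on $\mathcal A^\ell$ that change by at most one when one coordinate changes. For a signed measure $\nu$ of total mass zero, define

$$
\|\nu\|_\ell=\frac1\ell\max_{G\in\mathrm{Lip}_\ell}\int G\,d\nu .
$$

By Kantorovich duality, $\|\mu-\mu'\|_\ell$ is the least expected fraction of disagreements in a coupling of $\mu$ and $\mu'$.

Ornstein's metric is $\bar d(p,q)=\lim_\ell\|\mu_p^\ell-\mu_q^\ell\|_\ell$. We use the following standard fact [11]: this limit is also the supremum over $\ell$, and some jointly stationary coupling of the two processes disagrees with probability $\bar d(p,q)$ at each time.

Hence there are couplings of $\mu_p^m$ and $\mu_q^m$ that disagree with probability at most $\bar d(p,q)$ at each time. They form a polytope. We call its point of least Euclidean norm the *optimal coupling*; this choice is measurable in $(p,q)$.

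With $\partial_h$ denoting the derivative in $p$ along $h\in\mathbb R^d$, put

$$
N_{\ell,p}(h)=\|\partial_h\mu_p^\ell\|_\ell,\qquad N_p(h)=\sup_\ell N_{\ell,p}(h).
$$

**Lemma 1.** *For $p,q\in K$ and $\ell\ge2$, with constants independent of $\ell$:*

- *(a) $N_{\ell,p}(h)\le N_p(h)\le N_{\ell,p}(h)+C|h|/\sqrt\ell$.*
- *(b) $|p-q|\le C\|\mu_p^\ell-\mu_q^\ell\|_\ell$.*
- *(c) $N_{\ell,p}$ and $N_p$ are norms, are continuous in $p$, and lie between $c|h|$ and $C|h|$.*
- *(d) $\bar d(p,q)\le\int_0^1N_{p+t(q-p)}(q-p)\,dt$.*

The proof is in Appendix A. Let $v(p)$ and $v_\ell(p)$ be the volumes of the unit balls of $N_p$ and $N_{\ell,p}$. The volume appearing in (1) is

$$
\mathcal V=\int_\Theta\frac{dp}{v(p)}\in(0,\infty].
$$

Theorem 1 needs one further condition:

$$
\bar d(p,q)\le C_0|p-q|\qquad\text{for all }p,q\in\Theta. \tag{L}
$$

In the i.i.d. model (L) always holds, because $\|\mu_p^\ell-\mu_q^\ell\|_\ell$ is the total variation distance between $p$ and $q$ for every $\ell$. In the Markov model, Lemma 1 gives (L) whenever the transition probabilities on $E$ are bounded away from zero over $\Theta$. Under (L) we have $N_p(h)\le C_0|h|$ on $\Theta$, so $\mathcal V<\infty$.

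## III. Perfect Privacy Analysis

Both achievability proofs use the following bound, proved in Appendix B.

**Lemma 2.** *Let $\beta_1,\dots,\beta_M$ be independent random probability vectors on $\mathcal A$ with a common positive mean $\pi$. Let $w$ be a fixed probability vector, and put $\sigma^2=\sum_sw_s^2$. Then*

$$
\mathbb E\,D\Big(\sum_sw_s\beta_s\,\Big\|\,\pi\Big)\le\min\Big\{(r-1)\sigma^2,\ \frac{r-1}{2}\sigma^2+\frac{2\sigma^3}{\min_x\pi(x)^3}\Big\}.
$$

### A. The Optimal Mechanism

**Theorem 1.** *Assume (L). If $a\to0$ and $na^d\to\infty$, then for arbitrary $m=m(n)$,*

$$
\limsup\ na^d\,\mathcal L^*\le(r-1)\Gamma_d\mathcal V .
$$

**Intuition behind the proof.** Each user picks a nearby false profile and converts the trace into an exact sample from it. A long trace then reveals nothing about its owner beyond the false profile. If the displacement has density $g$, the leakage is about $\frac{r-1}{2nf(p)}\int g^2$, and the noise level is about $\int N_p\,g$. The best $g$ is a cone.

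The difficulty is that the posterior law of $\Pi$ is a ratio of permanents. We discretize the profiles and give the adversary a table of counts. This makes the posterior explicit at no cost to first order.

**Proof of Theorem 1.** Put $\lambda=na^d$. Fix $\epsilon\in(0,1)$ small enough that

$$
\rho:=(1-3C_0\epsilon)\frac{d+2}{d}\,a\ \ge\ a .
$$

Fix compact convex sets $K,K'\subset\Theta$ with $K$ in the interior of $K'$. Error terms below may depend on $\epsilon$, $K$ and $K'$.

*Step 1: The mechanism.* Define

$$
g_p(h)=\frac{d+1}{v(p)\rho^d}\Big(1-\frac{N_p(h)}{\rho}\Big)_+ .
$$

The ball of radius $s$ for $N_p$ has volume $v(p)s^d$. Radial integration therefore gives

$$
\int g_p=1,\qquad \int N_p\,g_p=\frac{d\rho}{d+2},\qquad \int g_p^2=\frac{2(d+1)}{(d+2)v(p)\rho^d}. \tag{2}
$$

Choose a maximal $\epsilon a$-separated set $\{t_i\}\subset\Theta$, and let $\{\Theta_i\}$ be its Voronoi partition of $\Theta$. Every point of $\Theta_i$ is within $\epsilon a$ of $t_i$. Also, $\Theta_i$ contains all points of $\Theta$ at distance less than $\epsilon a/2$ from $t_i$. By convexity of $\Theta$, the masses $\alpha_i=\int_{\Theta_i}f$ satisfy

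$$
n\alpha_i\ge c_0\epsilon^d\lambda \tag{3}
$$

for large $n$, where $c_0>0$ does not depend on $\epsilon$, $K$ or $K'$.

Let $A_u$ be the index of the cell containing $P_u$. If $A_u=i$ and $t_i\in K'$, the user draws $H\sim g_{t_i}$ and lets $B_u$ be the index of the cell containing $t_i+H$. This point lies in $\Theta$ for large $n$. If $t_i\notin K'$, the user sets $B_u=i$. Write $\kappa_{ij}=\mathbb P(B_u=j\mid A_u=i)$.

The choice of $B_u$ does not use the trace. The user then generates $Z_u$ from $X_u$ by the optimal coupling of $\mu_{P_u}^m$ and $\mu_{t_{B_u}}^m$.

By the triangle inequality, (L), Lemma 1(c,d) and (2), each sample is changed with probability at most

$$
2C_0\epsilon a+\frac{d\rho}{d+2}+o(a)=(1-C_0\epsilon)a+o(a),
$$

uniformly in the profile. So the noise level is at most $a$ for large $n$.

*Step 2: The posterior.* Let $T_{ij}$ count the users with $(A_u,B_u)=(i,j)$. Denote the row and column sums of $T$ by $T_{i\cdot}$ and $T_{\cdot j}$. Let $B'_s=B_{\Pi^{-1}(s)}$ be the output cell of pseudonym $s$. We give the adversary

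$$
\mathcal G=(\mathbf P,\ T,\ B'_1,\dots,B'_n).
$$

**Lemma 3.** *Given $\mathcal G$, the permutation $\Pi$ is independent of $\mathbf Y$. If $A_1=i$ and $B'_s=j$, then*

$$
w_s:=\mathbb P(\Pi(1)=s\mid\mathcal G)=\frac{T_{ij}}{T_{i\cdot}T_{\cdot j}}. \tag{4}
$$

*Proof.* Given $(\mathcal G,\Pi)$, the traces $Y_s$ are independent with laws $\mu^m_{t_{B'_s}}$. These laws do not involve $\Pi$, which proves the first claim.

Given $\mathbf P$, a value of $(\Pi,B')$ has probability $\frac1{n!}\prod_{i,j}\kappa_{ij}^{T_{ij}}$. Hence, given $\mathcal G$, the permutation is uniform among those that produce the table $T$. This set is invariant under permuting the users in one input cell, and under permuting the pseudonyms in one output cell. So all $T_{i\cdot}T_{\cdot j}$ user–pseudonym pairs of type $(i,j)$ are equally likely to be matched. Exactly $T_{ij}$ of them are matched, which gives (4). ∎

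Let $\beta_s$ be the conditional law of $X(k)$ given $Z=Y_s$ under the optimal coupling of $\mu_{P_1}^m$ and $\mu^m_{t_{B'_s}}$. Given $\mathcal G$, the $\beta_s$ are independent with mean $\pi_{P_1}$, and $X_1(k)$ has law $\pi_{P_1}$. By Lemma 3, the law of $X_1(k)$ given $(\mathbf Y,\mathcal G)$ is $\sum_sw_s\beta_s$. Therefore

$$
I(X_1(k);\mathbf Y\mid\mathbf P)\le I(X_1(k);\mathbf Y,\mathcal G\mid\mathbf P)=\mathbb E\,D\Big(\sum_sw_s\beta_s\,\Big\|\,\pi_{P_1}\Big). \tag{5}
$$

Put $\sigma^2=\sum_sw_s^2$. If $A_1=i$, then (4) gives $\sigma^2\le\max_sw_s\le1/T_{i\cdot}$. Given $P_1$, the count $T_{i\cdot}$ has the law of $1+\mathrm{Bin}(n-1,\alpha_i)$, whose reciprocal has mean at most $1/(n\alpha_i)$. By (3) and the Chernoff bound, uniformly in $P_1$,

$$
\mathbb E[\sigma^2\mid P_1]\le\frac1{c_0\epsilon^d\lambda},\qquad \mathbb E[\sigma^3\mid P_1]=O(\lambda^{-3/2}). \tag{6}
$$

*Step 3: The leading term.* Let $P_1=p\in K$, and let $i=A_1$. Put $\gamma_j=\mathbb P(B_u=j)$. We claim that, uniformly in $p$ and in $j$ with $\kappa_{ij}>0$,

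$$
\gamma_j\ge\big((1-C_0\epsilon)^{d+1}-o(1)\big)f(p)\,|\Theta_j|. \tag{7}
$$

Take $y\in\Theta_j$, so that $|y-p|=O(a)$. Consider profiles $q$ with $N_p(y-q)\le\rho$, and let $t(q)$ be the center of the cell of $q$. These centers lie in $K'$ for large $n$. By continuity,

$$
f(q)=(1+o(1))f(p),\qquad v(t(q))=(1+o(1))v(p),
$$

$$
N_{t(q)}(y-t(q))\le N_p(y-q)+C_0\epsilon a+o(a).
$$

Since $\rho\ge a$, it follows that

$$
\int f(q)\,g_{t(q)}(y-t(q))\,dq\ \ge\ (1-o(1))\frac{(d+1)f(p)}{v(p)\rho^d}\int\Big(1-C_0\epsilon-o(1)-\frac{N_p(y-q)}\rho\Big)_+dq .
$$

The right side equals $((1-C_0\epsilon)^{d+1}-o(1))f(p)$. Integrating over $y\in\Theta_j$ proves (7).

By the definition of $w_s$, we have $\mathbb E[\sigma^2\mid P_1]=\mathbb E[w_{\Pi(1)}\mid P_1]$. Condition also on $B_1=j$. Then $T_{ij}$ has mean at most $1+n\alpha_i\kappa_{ij}$. By (3), (7) and the Chernoff bound,

$$
T_{i\cdot}\ge(1-\epsilon)n\alpha_i\quad\text{and}\quad T_{\cdot j}\ge(1-\epsilon)n\gamma_j
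$$

except with probability $2e^{-c\lambda}$. Using (4) and $w_s\le1$, we obtain

$$
\mathbb E[\sigma^2\mid P_1=p]\le\frac1{(1-\epsilon)^2n}\sum_j\frac{\kappa_{ij}^2}{\gamma_j}+O(\lambda^{-2}).
$$

Cauchy–Schwarz gives $\kappa_{ij}^2\le|\Theta_j|\int_{\Theta_j}g_{t_i}(y-t_i)^2dy$. Together with (7) and (2), this yields

$$
\lambda\,\mathbb E[\sigma^2\mid P_1=p]\le\frac{2\Gamma_d\,b_\epsilon}{f(p)v(p)}+o(1), \tag{8}
$$

where $b_\epsilon=(1-\epsilon)^{-2}(1-C_0\epsilon)^{-d-1}(1-3C_0\epsilon)^{-d}$.

*Step 4: Conclusion.* Apply Lemma 2 to (5), conditionally on $\mathcal G$. Use its second bound when $P_1\in K$, and its first bound otherwise. By (6) and (8),

$$
\limsup\lambda\mathcal L^*\le(r-1)\Gamma_d\,b_\epsilon\int_K\frac{dp}{v(p)}+\frac{(r-1)\,\mathbb P(P_1\notin K)}{c_0\epsilon^d}.
$$

Let $K$ increase to $\Theta$, and then let $\epsilon\to0$. ∎

### B. The Perfect Privacy Region

If the exact constant is not required, simpler mechanisms suffice and (L) is not needed.

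**Theorem 2.** *In either model, if $\Lambda\to\infty$, a causal local mechanism with noise level $a$ gives perfect privacy. In the i.i.d. model, this mechanism does not use the profile and is memoryless given one private random draw.*

As in [1] and [2], the proof hides user 1 among users with nearby profiles. Let $\nu_p$ be the law of $Z_u$ given $P_u=p$.

**Lemma 4.** *Suppose that, for every $p\in\Theta$ and $b>0$,*

$$
\sup_{q\in\Theta,\ |q-p|\le bn^{-1/d}}\mathrm{TV}(\nu_p,\nu_q)\to0 .
$$

*Then $\mathcal L\to0$.*

*Proof.* Fix an integer $M$ and condition on $P_1=p$. Consider user 1 and the $M-1$ users with the nearest profiles. These profiles lie within $O_{\mathbb P}(n^{-1/d})$ of $p$. Let $\widetilde Y$ list the $M$ released traces in random order. Given $\mathbf P$, the other traces are independent of these users, so

$$
I(X_1(k);\mathbf Y\mid\mathbf P)\le I(X_1(k);\widetilde Y\mid\mathbf P).
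$$

Replace the laws of the $M-1$ neighbors' traces by $\nu_p$. This changes the joint law of $(X_1(k),\widetilde Y)$ by some $\delta=o_{\mathbb P}(1)$ in total variation. The conditional entropy of $X_1(k)$ then changes by at most $h_2(\delta)+\delta\log r$, where $h_2$ is binary entropy. To see this, couple the two laws maximally and condition on the indicator that they agree.

After the replacement, the position of user 1 is uniform and independent of $\widetilde Y$. Lemma 2 with $w_s=1/M$ bounds the information by $(r-1)/M$. Bounded convergence gives $\limsup\mathcal L\le(r-1)/M$, and $M$ is arbitrary. ∎

**Proof of Theorem 2.** For those $n$ with $a\le m^{-1/2}$, add no noise. Along these $n$ we have $mn^{-2/d}\to0$. For $q$ near $p$, the chain rule gives $D(\mu_p^m\|\mu_q^m)\le Cm|p-q|^2$. Pinsker's inequality then verifies the hypothesis of Lemma 4. Along the remaining $n$ we have $an^{1/d}\to\infty$, and we proceed as follows.

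*I.i.d. model.* The user draws $U$ uniformly from the probability simplex $\Delta$. Each sample is replaced, independently with probability $a$, by a draw from $U$. Given $U$, the output is i.i.d. with profile $Q=(1-a)p+aU$. This $Q$ is uniform on a translate of $a\Delta$. Hence $\mathrm{TV}(\nu_p,\nu_q)\le C|p-q|/a$, and Lemma 4 applies.

*Markov model.* Appendix C gives a continuous function $s>0$ on $\mathcal R$ with the following property. If $|q-p|\le s(p)$, then $q\in\mathcal R$, and a trace from $p$ can be converted causally into a trace from $q$, with each sample changed with probability at most $|q-p|/s(p)$.

The user draws $Q$ uniformly from the ball of radius $as(p)$ around $p$ and converts the trace to profile $Q$. The noise level is at most $a$, and $\nu_p=\mathbb E\mu_Q^m$. For two profiles within $bn^{-1/d}$ of each other, the centers of the balls differ by $o(a)$ and the ratio of their radii tends to one. So the two laws of $Q$ are $o(1)$ apart in total variation, and Lemma 4 applies. ∎

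## IV. Converse Results

In this section the local mechanism is arbitrary, and (L) is not assumed. Let $(P,X,Z)$ be the variables of one user, and let $P'\sim f$ be independent of them.

The adversary will let each released trace vote for its own $k$-th symbol, with a weight $\psi_{P_1}(Y_s)$. The next lemma converts any choice of weights into a lower bound.

**Lemma 5.** *Let $\psi_p:\mathcal A^m\to[0,\theta]$ be measurable in $p$ and zero for $p\notin K$. For every $k$,*

$$
\begin{aligned}
I(X_1(k);\mathbf Y\mid\mathbf P)\ \ge\ &\mathbb E\Big[\psi_P(Z)\Big(\frac{\mathbf 1\{Z(k)=X(k)\}}{\pi_P(Z(k))}-1\Big)\Big]\\
&-\frac{e^{\theta/\pi_*}}2\Big(n\,\mathbb E\Big[\psi_{P'}(Z)^2\Big(\frac1{\pi_{P'}(Z(k))}-1\Big)\Big]+\frac{\theta^2}{\pi_*}\Big).
\end{aligned}
$$

*Proof.* Condition on $\mathbf P$, write $\pi=\pi_{P_1}$, and put

$$
\eta_x(z)=\psi_{P_1}(z)\Big(\frac{\mathbf 1\{z(k)=x\}}{\pi(x)}-1\Big).
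$$

Then $|\eta_x|\le\theta/\pi_*$, and

$$
\sum_x\pi(x)\eta_x(z)=0,\qquad \sum_x\pi(x)\eta_x(z)^2=\psi_{P_1}(z)^2\Big(\frac1{\pi(z(k))}-1\Big). \tag{9}
$$

The sum $\sum_u\eta_x(Z_u)=\sum_s\eta_x(Y_s)$ is a function of $\mathbf Y$. The Donsker–Varadhan inequality states that $D(\mu\|\nu)\ge\int F\,d\mu-\log\int e^Fd\nu$. Apply it to this sum for each $x$, and use the independence of the users. The information is then at least

$$
\sum_u\mathbb E\,\eta_{X_1(k)}(Z_u)-\sum_x\pi(x)\sum_u\log\mathbb E\,e^{\eta_x(Z_u)} .
$$

In the first sum, the terms with $u\ge2$ vanish by independence and (9). In the second, use

$$
\log\mathbb Ee^\eta\le\mathbb E\eta+\tfrac12e^{\theta/\pi_*}\mathbb E\eta^2
$$

and (9). Now average over $\mathbf P$. User 1 contributes at most $\theta^2/\pi_*$ to the sum of second moments. For $u\ge2$, the pair $(P_1,Z_u)$ has the law of $(P',Z)$. ∎

Fix $\ell\ge2$, and take $m\ge\ell$. Let $\hat\mu(z)$ be the empirical law of the $\lfloor m/\ell\rfloor$ consecutive disjoint $\ell$-blocks of $z$. Define

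$$
\phi_p(z)=\|\hat\mu(z)-\mu_p^\ell\|_\ell .
$$

Pairing corresponding blocks of $X$ and $Z$ shows that $\|\hat\mu(Z)-\hat\mu(X)\|_\ell$ has conditional mean at most $a$. Covariances between blocks of $X$ decay geometrically, so each block frequency has variance $O(1/m)$. Hence, uniformly for $p$ in any compact subset of $\Theta$,

$$
\mathbb E[\phi_p(Z)\mid P=p]\le a+Cm^{-1/2}. \tag{10}
$$

A mechanism may output traces that resemble no Markov chain. The next lemma shows that such a trace cannot be close to an asymptotically larger volume of profiles than a ball contains.

**Lemma 6.** *Let $S_s(z)=\{p\in K:\phi_p(z)\le s\}$. Then $S_\rho(z)$ has diameter at most $C\rho$. For every $p_0\in S_\rho(z)$ and $0<s\le\rho$,*

$$
|S_s(z)|\le(1+C\rho)^d\,v_\ell(p_0)\,s^d .
$$

*Proof.* If $p,q\in S_s(z)$, then $\|\mu_p^\ell-\mu_q^\ell\|_\ell\le2s$. Lemma 1(b) gives $|p-q|\le Cs$, which proves the diameter bound.

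The segment from $p$ to $q$ thus lies within $C\rho$ of $p_0$. By Taylor's theorem,

$$
N_{\ell,p_0}(p-q)\le\|\mu_p^\ell-\mu_q^\ell\|_\ell+C\rho|p-q|\le2s(1+C\rho).
$$

So the difference set $S_s-S_s$ lies in the $N_{\ell,p_0}$-ball of radius $2s(1+C\rho)$. The Brunn–Minkowski inequality gives $|S-S|\ge2^d|S|$ for nonempty compact $S$ [12], and the claim follows. ∎

### A. Optimality of the Constant

**Theorem 3.** *In either model, suppose that $a\to0$, $na^d\to\infty$ and $ma^2\to\infty$. Every sequence of local mechanisms with noise level $a$ satisfies*

$$
\liminf\ na^d\cdot\frac1m\sum_{k=1}^mI(X_1(k);\mathbf Y\mid\mathbf P)\ \ge\ (r-1)\Gamma_d\mathcal V .
$$

**Proof.** Fix a compact convex $K\subset\Theta$ and a continuous function $\chi:\Theta\to[0,1]$ supported in $K$. Put

$$
\rho=\frac{d+2}{d}\,a,\qquad \xi(p)=\frac{(d+1)\chi(p)}{f(p)v_\ell(p)},\qquad \psi_p(z)=\frac{\xi(p)}{n\rho^d}\Big(1-\frac{\phi_p(z)}\rho\Big)_+ .
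$$

We may take $\theta=O(1/(n\rho^d))$, which tends to zero.

If $\psi_p(z)>0$, then $\phi_p(z)<\rho$. Symbol counts belong to $\mathrm{Lip}_\ell$, so every symbol frequency of $z$ is within $\rho+\ell/m$ of its value under $\pi_p$. Consequently,

$$
\frac1m\sum_k\Big(\frac1{\pi_p(z(k))}-1\Big)=r-1+o(1),
$$

uniformly over such $(p,z)$.

Average Lemma 5 over $k$. Removing the indicator in its first term costs at most $\theta a/\pi_*$. We obtain

$$
\frac1m\sum_kI(X_1(k);\mathbf Y\mid\mathbf P)\ge(r-1-o(1))\,\mathbb E\psi_P(Z)-(r-1+o(1))\,\frac n2\,\mathbb E\psi_{P'}(Z)^2-o\Big(\frac1{n\rho^d}\Big). \tag{11}
$$

For the first expectation, use (10) and $m^{-1/2}=o(a)$:

$$
n\rho^d\,\mathbb E\psi_P(Z)\ge\Big(1-\frac a\rho-o(1)\Big)\int f\xi=\frac{2(d+1)}{d+2}\int\frac\chi{v_\ell}-o(1). \tag{12}
$$

For the second, independence of $P'$ and $Z$ gives $n^2\rho^d\,\mathbb E\psi_{P'}(Z)^2=\mathbb E\Psi(Z)$, where

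$$
\Psi(z)=\rho^{-d}\int_Kf(p)\xi(p)^2\Big(1-\frac{\phi_p(z)}\rho\Big)_+^2dp .
$$

If $S_\rho(z)$ is empty, then $\Psi(z)=0$. Otherwise choose $p_0(z)\in S_\rho(z)$. By Lemma 6,

$$
\int_K\Big(1-\frac{\phi_p(z)}\rho\Big)_+^2dp=\int_0^\rho\frac2\rho\Big(1-\frac s\rho\Big)|S_s(z)|\,ds\le\frac{2(1+C\rho)^dv_\ell(p_0)\rho^d}{(d+1)(d+2)} .
$$

The set $S_\rho(z)$ has vanishing diameter, and $f\xi^2$ is uniformly continuous on $K$. Hence, uniformly in $z$,

$$
\Psi(z)\le F(p_0(z))+o(1),\qquad F:=\frac{2(d+1)}{d+2}\cdot\frac{\chi^2}{fv_\ell}.
$$

The function $F$ is bounded and continuous on $\Theta$.

Condition on $P=p\in\Theta$. On the event that $S_\rho(Z)$ is nonempty, Lemma 1(b), applied to the convex hull of $K\cup\{p\}$, gives

$$
|p_0(Z)-p|\le C(\phi_p(Z)+\rho).
$$

The right side tends to zero in probability by (10). Bounded convergence now yields

$$
\limsup\mathbb E\Psi(Z)\le\int fF=\frac{2(d+1)}{d+2}\int\frac{\chi^2}{v_\ell}. \tag{13}
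$$

Combining (11)–(13),

$$
\liminf\ n\rho^d\cdot\frac1m\sum_kI(X_1(k);\mathbf Y\mid\mathbf P)\ge(r-1)\frac{d+1}{d+2}\int\frac{2\chi-\chi^2}{v_\ell}.
$$

By Lemma 1(a,c), $v_\ell\to v$ uniformly on $K$. Let $\ell\to\infty$, and then let $\chi$ increase to one on $\Theta$. Substituting $\rho=(d+2)a/d$ completes the proof. ∎

Theorems 1 and 3 together prove (1) under (L). In the i.i.d. setting of [1], the constant has a closed form.

**Corollary 1.** *Consider i.i.d. data with $\Theta$ the whole open simplex, so that $d=r-1$. If $a\to0$, $na^d\to\infty$ and $ma^2\to\infty$, then*

$$
\mathcal L^*\sim\frac{(d+1)\,d^{\,d+1}}{(d+2)^{d+1}\binom{2d}{d}}\cdot\frac1{na^d}.
$$

*In particular, $\mathcal L^*\sim1/(9na)$ for $r=2$, and $\mathcal L^*\sim1/(16na^2)$ for $r=3$.*

*Proof.* Here $N_p$ is the total variation norm, whose unit ball is $\Delta-\Delta$. A $d$-simplex satisfies $|\Delta-\Delta|=\binom{2d}d|\Delta|$, the equality case of the Rogers–Shephard inequality [12]. Thus $\mathcal V=1/\binom{2d}d$. ∎

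### B. The No Privacy Region

**Theorem 4.** *In either model, consider any sequence of local mechanisms with noise level $a$.*

- *(a) If $\Lambda$ is bounded, then $\liminf\min_kI(X_1(k);\mathbf Y\mid\mathbf P)>0$.*
- *(b) If $\Lambda\to0$, then user 1 has no privacy.*

**Proof.** In both cases $a\to0$ and $m\to\infty$. Fix a compact convex $K\subset\Theta$ of positive volume. Take $\ell=2$ and $\rho=M(a+m^{-1/2})$. By (10), Markov's inequality and the diameter bound in Lemma 6,

$$
\mathbb P(\phi_p(Z)>\rho\mid P=p)\le\frac CM\quad(p\in K),\qquad n\,\mathbb P(P'\in S_\rho(Z))\le CM^d\Lambda. \tag{14}
$$

(a) Take $\psi_p(z)=\theta\,\mathbf 1\{p\in S_\rho(z)\}$, with $\theta\le1$. Given $P=p\in K$, the variable $\mathbf 1\{Z(k)=X(k)\}/\pi_p(Z(k))$ is at most $1/\pi_*$ and has mean at least $r-a/\pi_*$. So the first term in Lemma 5 is at least

$$
\theta\,\mathbb P(P\in K)\Big(r-1-\frac{a+C/M}{\pi_*}\Big).
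$$

For a large fixed $M$ and all large $n$, this exceeds $\theta\,\mathbb P(P\in K)/2$. By (14), the subtracted term is at most $C\theta^2(1+M^d\Lambda)$. A small fixed $\theta$ gives a positive lower bound for every $k$.

(b) Let $M\to\infty$ slowly enough that $M^d\Lambda\to0$. The adversary selects a trace with $\phi_{P_1}(Y_s)\le\rho$, if one exists, and reports its $k$-th symbol. By (14), the error probability is at most

$$
\mathbb P(P_1\notin K)+C/M+CM^d\Lambda+a .
$$

Its limit superior is at most $\mathbb P(P_1\notin K)$, which can be made arbitrarily small. ∎

Part (a) also applies along subsequences. With Theorem 2, it shows that $\mathcal L^*\to0$ if and only if $\Lambda\to\infty$.

### C. The Symmetric Channel with Three or More States

In [1], user $u$ draws one number $R_u$ uniformly from $[0,a_n]$. Each sample is then changed with probability $R_u$ to a uniformly chosen different symbol.

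**Proposition 1.** *For i.i.d. data with $r\ge3$, this channel gives no privacy if $a_n\to0$ and $m/n^{2/(r-2)}\to\infty$.*

*Proof.* Let $e$ be the uniform profile. The obfuscated profile $Q_u$ satisfies

$$
Q_u-e=\Big(1-\frac{rR_u}{r-1}\Big)(P_u-e).
$$

For large $n$, the channel therefore preserves the direction $\omega_u=(P_u-e)/|P_u-e|$. This direction has a bounded density on a sphere of dimension $r-2$.

Let $\hat\omega_u$ be the direction from $e$ to the empirical distribution of $Z_u$, defined arbitrarily if the two coincide. Then $|\hat\omega_1-\omega_1|=O_{\mathbb P}(m^{-1/2})$. Choose $s_n$ with $m^{-1/2}\ll s_n\ll n^{-1/(r-2)}$.

For $u\ge2$, the direction $\hat\omega_u$ is independent of $\omega_1$. So the probability that any of these lies within $s_n$ of $\omega_1$ is at most $Cns_n^{r-2}\to0$. The adversary thus identifies $Z_1$ with probability tending to one, and $Z_1(k)=X_1(k)$ with probability at least $1-a_n$. ∎

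Theorem 2 of [1] allows arbitrary $m$, so Proposition 1 contradicts it. The symmetric channel randomizes only one of the $r-1$ coordinates of a profile. The binary theorem of [1] is unaffected.

## V. Discussion

### A. Markov Chain Model

We have no closed form for $\mathcal V$ in the Markov model. Even for two-state chains, the $\bar d$ distance need not be attained by a Markov coupling [13]. However, $N_{\ell,p}(h)$ is the value of a finite linear program. When the allowed transition probabilities are bounded away from zero, Lemma 1 shows that $\int_\Theta dp/v_\ell(p)$ approximates $\mathcal V$ with relative error $O(\ell^{-1/2})$.

If (L) fails, Theorems 2–4 still hold, but we do not prove an upper bound matching Theorem 3.

### B. What the Mechanisms Need to Know

None of our constructions uses $f$ or any other user's data. The mechanism of Theorem 1 uses the user's own profile, which the adversary is already assumed to know. In the Markov model it may also look ahead in the trace. The Markov mechanism of Theorem 2 is causal but also uses the profile.

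We do not determine the best constant for causal Markov mechanisms, or for mechanisms that do not know the profile. The constant when $ma^2$ stays bounded, and the case of cooperating users, are also left open.

## VI. Conclusions

For independent users with i.i.d. or stationary Markov traces on a fixed alphabet, local obfuscation can provide perfect privacy exactly when $n(a+m^{-1/2})^d\to\infty$. Under (L), with $a\to0$, $na^d\to\infty$ and $ma^2\to\infty$, the least leakage is asymptotic to $(r-1)\Gamma_d\mathcal V/(na^d)$. It is approached by drawing a false profile from a cone-shaped density and coupling the true trace to it.

## Appendix A: Proof of Lemma 1

There are $\tau$ and $c>0$ such that, for all $p\in K$, every $\tau$-step transition probability of the chain and of its time reversal is at least $c$. Run two copies of either chain independently until they meet, and together afterwards. From any two starting states, their expected number of disagreements is at most $C$.

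Let $X\sim\mu_p^L$ and $G\in\mathrm{Lip}_L$, and let $J$ be an interval of times. Define $G_J(x)=\mathbb E\,G(x,X_{J^c})$, using the unconditional law of $X_{J^c}$. This function also changes by at most one per coordinate.

Given $X_J$, the samples on the two sides of $J$ form a forward chain and an independent reversed chain. By the coupling above, $\mathbb E[G(x,X_{J^c})\mid X_J=x']$ varies by at most $C$ as $x'$ varies. Hence

$$
\big|\mathbb E[G(X)\mid X_J]-G_J(X_J)\big|\le C. \tag{15}
$$

(a) Let $L=b\ell$, and split the times into blocks $J_1,\dots,J_b$ of length $\ell$. Summing a test function over the blocks shows that $N_{\ell,p}\le N_{L,p}$.

For a reverse bound, define the scores

$$
S=\partial_h\log\mu_p^L(X),\qquad S_i=\partial_h\log\mu_p^\ell(X_{J_i}).
$$

Each $S_i$ is a sum of $\ell$ martingale differences bounded by $C|h|$. Thus $\mathbb E|S_i|\le C|h|\sqrt\ell$. Moreover,

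$$
S=\sum_{i=1}^bS_i+\sum_{i=1}^{b-1}W_i,\qquad W_i=\partial_h\log\frac{p(X(i\ell),X(i\ell+1))}{\pi_p(X(i\ell+1))}.
$$

Each $W_i$ has mean zero, is bounded by $C|h|$, and depends on two adjacent samples. Applying (15) to those two times gives $|\mathbb E[GW_i]|\le C|h|$. Applying it to $J_i$ gives

$$
\mathbb E[GS_i]\le\mathbb E[G_{J_i}(X_{J_i})S_i]+C\,\mathbb E|S_i|\le\ell N_{\ell,p}(h)+C|h|\sqrt\ell .
$$

Since $\int G\,d(\partial_h\mu_p^L)=\mathbb E[GS]$, summing and dividing by $L$ yields

$$
N_{b\ell,p}(h)\le N_{\ell,p}(h)+C|h|/\sqrt\ell .
$$

For every $b$ we also have $N_{b,p}\le N_{b\ell,p}$. Taking the supremum over $b$ proves (a).

(b) Summing a test function over $\lfloor\ell/2\rfloor$ disjoint pairs of adjacent times shows that $\|\mu_p^\ell-\mu_q^\ell\|_\ell$ is at least $2/3$ of the same quantity for $\ell=2$. The identity $p(i,l)=\mu_p^2(i,l)/\pi_p(i)$, with $\pi_p(i)\ge\pi_*$, then gives (b).

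(c) Each $N_{\ell,p}$ is a seminorm and is continuous in $p$. By (a), they converge to $N_p$ uniformly for $p\in K$ and $|h|\le1$. So $N_p$ is also a continuous seminorm. The upper bound follows from (a) with $\ell=2$. The lower bound follows by differentiating (b) on a slightly larger compact set.

(d) Integrating along the segment from $p$ to $q$ gives

$$
\|\mu_p^\ell-\mu_q^\ell\|_\ell\le\int_0^1N_{\ell,p+t(q-p)}(q-p)\,dt .
$$

Use $N_{\ell,\cdot}\le N_\cdot$ and let $\ell\to\infty$. ∎

## Appendix B: Proof of Lemma 2

Put $t_x=\sum_sw_s\beta_s(x)/\pi(x)$ and $\varphi(t)=t\log t-t+1$. The divergence equals $\sum_x\pi(x)\varphi(t_x)$. For $t\ge0$,

$$
\varphi(t)\le(t-1)^2,\qquad \varphi(t)\le\tfrac12(t-1)^2+\tfrac12|t-1|^3 .
$$

For $t\ge1$, both follow from $\varphi''\le1$. For $t=1-y<1$, both follow from $\varphi(t)=\sum_{j\ge2}y^j/(j(j-1))$.

Since $\beta_s(x)\in[0,1]$, its variance is at most $\pi(x)(1-\pi(x))$. Therefore

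$$
\sum_x\pi(x)\,\mathbb E(t_x-1)^2\le\sigma^2\sum_x(1-\pi(x))=(r-1)\sigma^2 .
$$

Let $b=1/\min_x\pi(x)$. The variables $\beta_s(x)/\pi(x)-1$ are independent, centered, and bounded by $b$. Hence $\mathbb E(t_x-1)^4\le3b^4\sigma^4$, and so $\mathbb E|t_x-1|^3\le3b^3\sigma^3$. Both bounds follow. ∎

## Appendix C: A Causal Coupling of Markov Chains

Let $p,q\in K$, and let $X$ have profile $p$. Generate $Z(1)$ from $X(1)$ by a maximal coupling of $\pi_p$ and $\pi_q$. Then continue as follows.

- If $Z(k)=X(k)=i$, generate $Z(k+1)$ from $X(k+1)$ by a maximal coupling of $p(i,\cdot)$ and $q(i,\cdot)$.
- Otherwise, draw $Z(k+1)$ independently from $q(Z(k),\cdot)$.

This rule is causal. Given the joint past, $Z(k+1)$ has law $q(Z(k),\cdot)$. So $Z\sim\mu_q^m$.

Let $e_k=\mathbb P(X(k)\ne Z(k))$. We have $e_1\le C|p-q|$, and chains that agree separate at the next step with probability at most $C|p-q|$. With $\tau$ as in Appendix A, chains that disagree meet within $\tau$ steps with probability at least $c$. Thus

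$$
e_k\le C\tau|p-q|\quad(k\le\tau),\qquad e_{k+\tau}\le(1-c)e_k+C\tau|p-q| .
$$

It follows that $\sup_ke_k\le C'|p-q|$, with $C'$ depending only on $K$.

Every point of $\mathcal R$ therefore has a neighborhood on which some constant $s>0$ has the property required in Theorem 2. Any smaller positive value has it too. A partition of unity then gives a continuous positive function $s$ with that property on all of $\mathcal R$. ∎
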